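# The Price of Invariance in Compressive Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive random features classify signals from a few linear measurements, but the kernels they approximate compare raw pixels. We determine what it costs to make such inference invariant to an arbitrary finite group $G$ of orthogonal transformations. For bounded signals and noiseless, non-adaptive measurements, the cost is governed by one number: the largest dimension $n$ of an irreducible invariant subspace.

At fixed accuracy, and up to factors polylogarithmic in the signal dimension, the group order and the dataset size, we prove three laws. Estimating a narrow invariant Gaussian kernel between compressed signals takes $\sqrt n$ measurements. Explicit features for that kernel take $n$ measurements, up to a further factor $e^{O(\sqrt{\log|G|})}$. Learning a one-layer invariant network from $m$ measurements per signal takes $1+n/m^2$ samples; here the upper bound requires at least polylogarithmic $m$, fresh patterns for each exposure, and exhaustive search.

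For signals that are $k$-sparse in a known basis, about $\sqrt k$ measurements estimate the kernel for every group. For the Fourier magnitude kernel in high dimension, we prove that features are exponentially more expensive than estimation as a function of the accuracy.

## 1. Introduction

Compressive random features, introduced by Chang, Sankaranarayanan and Vijaya Kumar [1], allow a kernel classifier to be trained and tested without any image being reconstructed. Their guarantee covers kernels that depend on the Euclidean distance between images, and their experiments show that little is lost by compressing. They also report a gap to convolutional networks, which they attribute partly to working with pixel values.

A basic property that pixel distances lack is invariance. An image and a shifted copy should count as similar, yet they can be far apart. With full images, the remedy is to transform one of them before comparing. That remedy is unavailable when both images are compressed, because the measurements $Px$ do not determine the measurements $Pgx$ of a transformed signal. We ask whether invariant inference is still possible, and at what cost.

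The answer depends on the group order only weakly. What matters is the dimension $n$ of the largest subspace that the group mixes irreducibly. For $d$-pixel images, $n$ is constant for translations, about $\sqrt d$ for rigid motions of a finite plane, and about $d$ for affine maps. The answer also depends on the pipeline. The compressive kernel and compressive random features, which are interchangeable in the theory of [1], become quadratically different.

**Contributions.** We consider finite groups, signals in the unit ball, and noiseless linear measurements chosen independently of the data. Guarantees hold with high probability on any fixed dataset, and "about" hides polylogarithmic factors at fixed accuracy.

- We prove that about $\sqrt n$ measurements are necessary and sufficient to estimate a narrow invariant Gaussian kernel. For signals that are $k$-sparse in a known basis, about $\sqrt k$ suffice.
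- We prove that any feature map for this kernel needs $0.8n$ measurements once $n\ge C\log(2|G|)$, and we construct features from about $n\,e^{O(\sqrt{\log|G|})}$.
- For the Fourier magnitude kernel at small accuracy $\epsilon$, we show that features need $e^{\Omega(1/\sqrt\epsilon)}$ measurements when $d\ge e^{1/\sqrt\epsilon}$. The cost of estimation is only polynomial in $1/\epsilon$ and $\log d$.
- We prove that learning one-layer invariant networks takes about $1+n/m^2$ samples. Our learner needs polylogarithmically large $m$ and new random patterns for each exposure, and it is not computationally efficient.

## 2. Related work

**Notations.** Signals lie in the unit ball of $\mathbb R^d$. As in [1], $m$, $M$ and $N$ count measurements, features and samples. A *camera* is a random $m\times d$ matrix $P$ that is independent of the data. The decoder knows $P$ and all auxiliary randomness.

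$G$ is a finite group of orthogonal $d\times d$ matrices. We fix an orthogonal decomposition $\mathbb R^d=V_1\oplus\dots\oplus V_B$ into irreducible $G$-invariant real subspaces and set
$$n=\max_b\dim V_b .$$
Accuracy and failure probability are $\epsilon,\delta\in(0,1/2)$, and $L=\log(2d|G|N/\delta)$. The symbols $c,C$ denote positive absolute constants, and $\mathrm{poly}$ denotes an absolute polynomial. All three may change between occurrences.

### 2.1. Invariant kernels and features

Summing the Gaussian kernel over the group [3] and normalizing gives, for $\sigma\in(0,1]$,
$$K_\sigma(x,x')=\frac{S(x,x')}{\sqrt{S(x,x)S(x',x')}},\qquad S(x,x')=\sum_{g\in G}e^{\langle x,gx'\rangle/\sigma^2}. \tag{1}$$
We call a kernel $K$ *selective* if $K(x,gx)=1$ for all $x,g$, and $K(x,x')\le0.01$ whenever $\min_g\|x-gx'\|\ge1/2$. Since $S(x,x)\ge e^{\|x\|^2/\sigma^2}$, we have
$$K_\sigma(x,x')\le|G|\max_g e^{-\|x-gx'\|^2/2\sigma^2}.$$
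Thus $K_\sigma$ is selective for $\sigma^{-2}=8\log(100|G|)$. This is the narrow kernel mentioned above.

Mroueh et al. [4] and Raj et al. [5] extend random features [2] to group-averaged kernels. Cahill et al. [6] study the max filters $\max_g\langle w,gx\rangle$, and Bietti et al. [7] quantify the samples saved by invariance. In these works the full signal is available.

### 2.2. Compressive inference and sketching

The smashed filter [8] searches over transformations in the compressed domain, but it needs uncompressed templates. Compressed learning [9] trains linear classifiers on measurements, without invariance.

The closest use of representation theory is by Tachella, Chen and Davies [10]. They study when an invariant signal model is identifiable from unlimited compressed data, and leave sample complexity aside. Their necessary condition involves the ratio of multiplicity to dimension of the irreducible representations. In our problems multiplicities cost only logarithms, and large dimensions are the obstacle.

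Andoni et al. [11] give shift-invariant sketches for the Hamming distance. Square-root laws arise in distributed quantum inner product estimation [12], and a dependence on $Nm^2$ arises in compressive covariance estimation [13].

Our cameras are built from precision sampling [14] and CountSketch [15], and they use coordinated sampling as in [16]. These primitives are not new. To our knowledge, the three laws for general groups and the separations between kernels and features are.

## 3. Invariant compressive kernels

How many measurements of two signals reveal whether one is a transformed copy of the other? Our first theorem answers this for every finite group.

**Theorem 1.** *(Invariant compressive kernel)*

*(a) There is a camera with $m\le\sqrt n\,\mathrm{poly}(L/(\epsilon\sigma))$ such that, for any $N$ signals, with probability at least $1-\delta$, all correlations $\langle x_i,gx_j\rangle$ and all values $K_\sigma(x_i,x_j)$ are estimated within $\epsilon$ from $Px_i$ and $Px_j$.*

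*(b) Let $n\ge C\log(2|G|)$ and let $K$ be selective. If a camera and an estimator achieve error at most $0.1$ with probability at least $0.9$ on each pair of signals, then $m\ge\sqrt n/4$.*

All proofs are in the appendix. The camera first isolates a few irreducible components, sampled according to their energy. Transformations do not change these energies, so a signal and its copies select the same components. Each selected component is then projected to about $\sqrt n$ dimensions.

For sparse signals, the sparsity can replace $n$.

**Theorem 2.** *(Sparse signals) If the signals are $k$-sparse in a known orthonormal basis, the guarantee of Theorem 1(a) holds with $m\le\sqrt k\,\mathrm{poly}(L/(\epsilon\sigma))$. The camera depends on $G$ only through $|G|$.*

This is far fewer measurements than recovery needs. It matters here that the guarantee concerns a fixed dataset. A guarantee uniform over all sparse signals, as in [1], forces $m\ge k$ for a selective kernel, since otherwise some sparse unit vector has the same measurements as zero.

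## 4. Invariant compressive random features

Random features replace the $N\times N$ kernel matrix by one vector per signal. Can this be done with the same number of measurements as in Theorem 1? It cannot, however many features are allowed.

**Theorem 3.** *(Invariant compressive random features)*

*(a) There are a camera with $m\le n\,e^{C/(\sigma\sqrt\epsilon)}\mathrm{poly}(L)$ and a random map $\Phi:\mathbb R^m\to\mathbb R^M$ with $M=O(L/\epsilon^2)$ such that, for any $N$ signals, with probability at least $1-\delta$,*
$$\max_{i,j}\big|\langle\Phi(Px_i),\Phi(Px_j)\rangle-K_\sigma(x_i,x_j)\big|\le\epsilon .$$

*(b) Let $n\ge C\log(2|G|)$ and let $K$ be selective. Let $\Phi$ be a random map into a separable Hilbert space, possibly depending on $P$. Suppose that for each pair $x,x'$, including $x=x'$, the product $\langle\Phi(Px),\Phi(Px')\rangle$ is within $0.01$ of $K(x,x')$ with probability at least $0.99$. Then $m\ge0.8n$.*

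The exponential in part (a) reflects a real obstruction, already for shifts. Let $\hat x$ be the unitary discrete Fourier transform of a signal of length $d$. Consider the shift-invariant *Fourier magnitude kernel*
$$K_F(x,x')=\sum_\omega|\hat x(\omega)|\,|\hat x'(\omega)| .$$

**Theorem 4.** *(Cost of accuracy)*

*(a) On any $N$ signals, with probability at least $1-\delta$, the kernel $K_F$ can be estimated within $\epsilon$ from $\mathrm{poly}(L/\epsilon)$ measurements. It can be approximated within $\epsilon$ by $O(L/\epsilon^2)$ features of $e^{C/\sqrt\epsilon}\mathrm{poly}(L)$ measurements.*

*(b) Let $\epsilon\le c$ and $d\ge e^{1/\sqrt\epsilon}$. If a feature map as in Theorem 3(b) approximates $K_F$ within $\epsilon$ with probability at least $1-\epsilon$ on each pair, then $m\ge e^{c/\sqrt\epsilon}$.*

## 5. Learning invariant classifiers

A classifier need not approximate a kernel, and it can pool information from many training signals. Can extra samples make up for missing measurements?

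Let $\mathcal H$ be the class of one-layer group-convolutional networks of any width with global max pooling:
$$h(x)=\sum_j c_j\max_{g\in G}\langle w_j,gx\rangle,\qquad \sum_j|c_j|\le1,\quad\|w_j\|\le1 .$$
Let $(x_i,y_i)$, $0\le i\le N$, be i.i.d. with $y_i\in\{\pm1\}$. The learner receives $(P_ix_i,y_i)$ for $i\ge1$, together with $P_0x_0$, and outputs a prediction $\hat y\in\mathbb R$. The cameras $P_0,\dots,P_N$ have $m$ rows each and may have any joint distribution.

**Theorem 5.** *(Samples versus measurements)*

*(a) Let the loss $\ell$ take values in $[0,1]$ and be $1$-Lipschitz in its first argument, and put $\delta=\epsilon$. There is $A=\mathrm{poly}(L/\epsilon)$ such that, if*
$$m\ge A\qquad\text{and}\qquad N\ge A\,(1+n/m^2),$$
*then some cameras and learner achieve, for every data distribution,*
$$\mathbb E\,\ell(\hat y,y_0)\le\inf_{h\in\mathcal H}\mathbb E\,\ell(h(x_0),y_0)+\epsilon .$$

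*(b) Let $n\ge C\log(2|G|)$ and $Nm^2\le n/400$. For any cameras and learner, there is a distribution on which some $h\in\mathcal H$ has $y\,h(x)\ge1/5$ almost surely, but the learner misclassifies with probability at least $1/3$.*

With the loss $\ell(t,y)=\min\{1,(1/5-yt)_+\}$, part (a) gives classification error at most $5\epsilon$ on the distributions in part (b). The two bounds therefore match up to logarithms. Compression costs almost no extra samples down to $m\approx\sqrt n$. Below that point, the number of samples grows as $m^{-2}$.

### 5.1. Storage and time

In Theorems 1–4 a single camera serves all signals. Given the decomposition of $\mathbb R^d$, each kernel value or feature vector is computed in time polynomial in $d$, $|G|$ and the stated measurement bound. Storing the features takes $O(NL/\epsilon^2)$ numbers. Theorem 5(a) redraws part of the camera for each exposure and solves a non-convex problem by exhaustive search.

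## 6. Examples

Let $G$ be generated by the translations of a periodic $q\times q$ grid and a group of invertible linear maps containing $-I$. Translations separate the Fourier modes, and the linear maps permute them. Hence the irreducible subspaces are spanned by orbits of frequencies, and $n$ is the size of the largest orbit.

The table gives the costs for the narrow kernel and for learning, up to factors $d^{o(1)}$. It assumes fixed $\epsilon$, with $N$ and $1/\delta$ polynomial in $d=q^2$, and $m\ge A$ in the last column.

| Linear maps | $n$ | Kernel, $m$ | Features, $m$ | Samples, $N$ |
|---|---|---|---|---|
| Flips and quarter turns | $\le8$ | $1$ | $1$ | $1$ |
| Rotations modulo a prime $q\equiv3 \pmod 4$ | $q+1$ | $d^{1/4}$ | $d^{1/2}$ | $1+\sqrt d/m^2$ |
| All invertible maps, $q$ a power of $2$ | $3d/4$ | $d^{1/2}$ | $d$ | $1+d/m^2$ |

The first row requires a camera designed for the group. The generic camera of [1] is much worse.

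**Corollary 1.** *Let $G$ be the translation group, let $d\ge C$, and let $P$ be a uniformly random orthoprojector. For any selective kernel, the guarantee in Theorem 1(b) requires $m\ge c\sqrt d$, and the guarantee in Theorem 3(b) requires $m\ge cd$.*

The affine group, in the last row, shows that the square root in Theorem 2 is optimal. For that group, features cost about as many measurements as sparse recovery.

**Corollary 2.** *Let $G$ be the affine group with $q$ a power of $2$, and let $C\log d\le k\le d$. For any selective kernel, the same two guarantees, restricted to images with at most $k$ nonzero pixels, require $m\ge c\sqrt k$ and $m\ge ck$ respectively.*

## 7. Conclusion and discussion

The largest irreducible dimension determines how far signals can be compressed before invariant inference suffers. Translations, flips and quarter turns are almost free with the right camera. Richer groups force a choice among more measurements, pairwise kernel computations, and more training data.

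Several questions remain. We do not know whether Theorem 5(a) holds with one fixed camera or with a polynomial-time learner. Theorem 4 proves exponential dependence on $1/\sqrt\epsilon$ for $K_F$, but we have not proved it for $K_\sigma$. Finally, our patterns have a large dynamic range, and we have not analyzed sensor noise.

## A. Proofs

Besides the Johnson–Lindenstrauss lemma and standard tail and Rademacher bounds, we use two facts.

**(F1) Gaussian concentration [17].** Let $\xi$ be a centered random vector that is a $\rho$-Lipschitz function of a standard Gaussian vector. For fixed $v$ and $t>0$, each of the bounds
$$|\langle\xi,v\rangle|\le\rho\|v\|t,\qquad \|\xi\|\le(\mathbb E\|\xi\|^2)^{1/2}+\rho t$$
fails with probability at most $2e^{-t^2/2}$.

**(F2) Wiener chaos [18].** Let $w$ be a centered isotropic Gaussian vector in $V$. Centered square-integrable Hilbert-valued functions $F(w)$ correspond isometrically to sequences $(U_j)_{j\ge1}$ of symmetric $j$-tensors over $V$ with Hilbert coefficients. For orthogonal $g$, the function $F(g^\top w)$ has tensors $g^{\otimes j}U_j$. For an orthogonal projector $\Pi$, the function $\mathbb E[F\mid\Pi w]$ has tensors $\Pi^{\otimes j}U_j$. If $F$ is even, then $U_1=0$.

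In the upper bounds we freely absorb constant multiples of $\epsilon$ and $\delta$.

### A.1. The camera

Let $x_b\in\mathbb R^n$ be the component of $x$ in $V_b$, written in orthonormal coordinates and padded with zeros. The group acts on each such block, trivially on the padding. For $\iota=(b,l)$ with $b\le B$ and $l\le R$, draw independent $u_\iota$ uniform on $(0,1]$, and put
$$z_\iota(x)=x_b/\sqrt{u_\iota}.$$

A *window* is a $1$-Lipschitz function $\chi:[0,\infty)\to[0,1]$ that vanishes outside $[1,T]$, where $T\ge2$. It defines
$$f(z)=\chi(\|z\|)\,z,\qquad Z(x)=R^{-1/2}\big(f(z_\iota(x))\big)_\iota .$$
The group acts blockwise on these vectors. For $\eta\in(0,1)$ we use two pairs of windows, each giving maps $Z_1,Z_2$.

- *Unequal pair.* Let $\chi_1(t)=\frac12(1-|\log(\eta t/6)|)_+$. Let $\chi_2$ equal $1$ on $[2,17/\eta^2]$, vanish outside $[1,18/\eta^2]$, and be linear in between. Here $T=18/\eta^2$.
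- *Equal pair.* Let $\chi_1(t)=\chi_2(t)=\lambda^{-1/2}\sin(\pi\log t/\lambda)$ on $[1,e^\lambda]$, where $\lambda=\pi/\sqrt\eta$. Here $T=e^\lambda$.

**Lemma 1.** *For any $R$ and any signal, with probability at least $1-e^{-R/3}$,*
$$\sum_\iota\min\{\|z_\iota\|^2,1\}\le\Delta:=2R(2+\log d). \tag{2}$$
*Take either pair of windows and $R=\lceil CT^4L/\eta^2\rceil$. With probability at least $1-\delta$, for all $x,x'$ in a given set of $N$ signals and all $g\in G$,*
$$\|Z_1(x)\|^2,\ \|Z_2(x)\|^2\le2T^2,\qquad|\langle Z_1(x),gZ_2(x')\rangle-\langle x,gx'\rangle|\le3\eta .$$

*Proof.* The sum in (2) has independent terms in $[0,1]$. Its mean is
$$R\sum_b\|x_b\|^2(1+\log\|x_b\|^{-2})\le\Delta/2,$$
so Chernoff's bound gives (2). Likewise, the number of $\iota$ with $\|z_\iota\|\ge1$ has mean at most $R$, and it exceeds $2R$ with probability at most $e^{-R/3}$. This gives the norm bounds.

Substituting $u=e^{-2s}$, and using that windows vanish below $1$, we get
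$$\mathbb E\langle Z_1(x),gZ_2(x')\rangle=\sum_b\langle x_b,gx'_b\rangle\,\kappa(\|x_b\|,\|x_b'\|),\qquad\kappa(\alpha,\beta)=2\int_{\mathbb R}\chi_1(\alpha e^s)\chi_2(\beta e^s)\,ds .$$

For the unequal pair, $0\le\kappa\le1$, and $\kappa=1$ when $\eta\le\beta/\alpha\le1/\eta$. Outside this range, $\alpha\beta\le\eta(\alpha^2+\beta^2)$. So the bias is at most $2\eta$.

For the equal pair, $\kappa(\alpha,\alpha)=1$, and the derivative of $s\mapsto\chi_1(e^s)$ has squared $L^2$ norm $\eta/2$. Hence
$$0\le1-\kappa(\alpha,\beta)=\int\big(\chi_1(\alpha e^s)-\chi_1(\beta e^s)\big)^2ds\le\tfrac\eta2\log^2(\alpha/\beta).$$
Since $\alpha\beta\log^2(\alpha/\beta)\le(\alpha-\beta)^2$, the bias is at most $\eta$.

Finally, $R\langle Z_1(x),gZ_2(x')\rangle$ is a sum of independent terms bounded by $T^2$, with total variance at most $RT^4$. By Bernstein's inequality, it deviates from its mean by more than $R\eta$ with probability at most $2e^{-cR\eta^2/T^4}$. Take a union bound. □

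The next lemma obtains the vectors $f(z_\iota)$ from linear measurements. It is a vector-valued CountSketch.

**Lemma 2.** *Let $0<\theta\le1/20$. There are $Q\le\mathrm{poly}(R\log(2d/\delta)/\theta)$ random linear maps $x\mapsto v_j\in\mathbb R^n$, called buckets, and at most $Q$ scalar side measurements with the following property.*

*The side measurements determine, for each $\iota$, a bucket $j(\iota)$ and a real number $\nu_\iota$. Put $z^*_\iota=\nu_\iota v_{j(\iota)}/\|v_{j(\iota)}\|$, with $0/0=0$. If (2) holds, then with probability at least $1-\delta$, for every $\iota$ and every window,*
$$\|f(z_\iota^*)-f(z_\iota)\|\le6T^2\theta,$$
*and both vectors vanish unless $1/2\le\|z_\iota\|\le2T$.*

*Proof.* Hash the indices independently into $\lceil40\Delta/\theta^2\rceil$ buckets. Each bucket stores the sum of its vectors $z_\iota$ with independent random signs. Repeat this $O(\log(2dR/\delta))$ times. Each repetition gives a *candidate* for $z_\iota$, namely its bucket times its sign.

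At most $\Delta$ vectors have norm above $1$, so another such vector shares the bucket of $\iota$ with probability at most $1/40$. The remaining vectors contribute an error with second moment at most $\theta^2/40$. A candidate is therefore within $\theta$ of $z_\iota$ with probability at least $0.95$. With probability at least $1-\delta/2$, more than half of the candidates of every $\iota$ are this accurate.

The side measurements apply one Gaussian Johnson–Lindenstrauss matrix to every bucket. With probability at least $1-\delta/2$, they give all distances among $0$ and the vectors $\pm v_j$ within a factor $1\pm\theta$.

Choose a candidate $\bar z_\iota$ whose estimated distance to more than half of the candidates is at most $2\theta(1+\theta)$. Every accurate candidate qualifies. The chosen one is within $3\theta$ of an accurate one, so $\|\bar z_\iota-z_\iota\|\le4\theta$. Let $z^*_\iota$ be $\bar z_\iota$ rescaled to its estimated norm.

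If $f(z_\iota)$ or $f(z^*_\iota)$ is nonzero, then $1/2\le\|z_\iota\|\le2T$ and $\|\bar z_\iota\|\le2T$. In that case $\|z_\iota^*-z_\iota\|\le(4+2T)\theta$. Since $f$ is $(1+T)$-Lipschitz, the claim follows. □

**First stage.** Apply Lemma 2 with failure probability $\delta/N$ and $\theta=c\eta/(T^3\sqrt{2+\log d})$. Define $\hat Z_1,\hat Z_2$ like $Z_1,Z_2$, with $z^*_\iota$ in place of $z_\iota$. By (2), at most $4\Delta$ indices have $\|z_\iota\|\ge1/2$, so $\|\hat Z_i-Z_i\|\le\eta/T$. With probability $1-O(\delta)$, the whole dataset therefore satisfies
$$\|\hat Z_i(x)\|\le2T,\qquad|\langle\hat Z_1(x),g\hat Z_2(x')\rangle-\langle x,gx'\rangle|\le7\eta . \tag{3}$$
Each $\hat Z_i(x)$ has at most $4\Delta$ nonzero blocks. Each of these is a known multiple of the direction of a known bucket. Both $Q$ and $\Delta$ are at most $\mathrm{poly}(TL/\eta)$.

**Second stage.** Let $\Gamma$ be an $r\times n$ standard Gaussian matrix and $v$ a unit vector. Put $\mu=\mathbb E\|\Gamma v\|\ge\sqrt{r/2}$. Then
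$$\frac{\Gamma^\top\Gamma v}{\mu\|\Gamma v\|}=v+\frac{(\|\Gamma v\|-\mu)v+\gamma}{\mu},$$
where $\gamma$ is standard Gaussian on $v^\perp$ and independent of $\Gamma v$. The numerator on the right is centered, has second moment at most $n$, and is $1$-Lipschitz in $(\Gamma v,\gamma)$. The left side does not change when $v$ is positively rescaled, so it can be computed from $r$ measurements of a bucket.

Measure every bucket with $\lceil8\Delta\rceil$ independent matrices, and use a different matrix for each nonzero block of $\hat Z_1(x)$ and $\hat Z_2(x)$. This takes $r\cdot\mathrm{poly}(TL/\eta)$ measurements and produces
$$\tilde Z_i(x)=\hat Z_i(x)+\xi_i(x),\qquad i=1,2 .$$
Given a successful first stage, $\xi_1$ and $\xi_2$ are independent and centered. With $\rho=3T/\sqrt r$,
$$\xi_i\text{ is a $\rho$-Lipschitz function of a standard Gaussian vector, and }\ \mathbb E\|\xi_i\|^2\le\rho^2n . \tag{4}$$
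We reserve separate matrices for the two windows, so $\xi_1(x)$ and $\xi_2(x')$ are also independent when $x\ne x'$.

### A.2. Upper bounds

**Proof of Theorem 1(a).** Use the unequal pair with $\eta=\epsilon\sigma^2/32$ and $r=\lceil CT^4L\sqrt n/\eta^2\rceil$. Estimate $\langle x,gx'\rangle$ by
$$\langle\tilde Z_1(x),g\tilde Z_2(x')\rangle=\langle\hat Z_1(x),g\hat Z_2(x')\rangle+\langle\xi_1(x),g\hat Z_2(x')\rangle+\langle\tilde Z_1(x),g\xi_2(x')\rangle. \tag{5}$$
By (F1), we have $\|\tilde Z_1(x)\|\le2T+\rho(\sqrt n+C\sqrt L)$. Apply (F1) to the last two terms of (5), conditioning on $\xi_1$ for the last one, and take a union bound over pairs and group elements. These terms total at most
$$C\big(\rho T\sqrt L+\rho^2\sqrt{nL}+\rho^2L\big)\le\eta .$$
All correlations are thus estimated within $8\eta$. Substituting the estimates in (1) changes $K_\sigma\le1$ by a factor between $e^{-\epsilon/2}$ and $e^{\epsilon/2}$. □

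**Proof of Theorem 2.** Work in the sparsity basis, and use the single coordinates as blocks, so that buckets are scalars and can be measured directly. Take the window $\chi(t)=\frac12(1-|\log(t/6)|)_+$ with $T=17$.

One *repetition* applies Lemma 2 with $\theta=\eta=c\epsilon\sigma^2$ and $R=\lceil C\log(1/\delta')\rceil$, where $\delta'\le\eta^2$ is chosen below. Let $\Omega$ be the event that (2) and the conclusion of Lemma 2 hold, arranged so that $\mathbb P(\Omega^c)\le\delta'$. The repetition outputs the vector $X$ with
$$X_b=\frac1R\sum_{\iota=(b,l)}u_\iota^{-1/2}f(z^*_\iota).$$
Let $X^0$ be the same vector with $z_\iota$ in place of $z_\iota^*$. Since $2\int\chi(e^s)\,ds=1$, we have $\mathbb EX^0=x$.

For $x_b\ne0$, put
$$Y_b=\frac1{R|x_b|}\sum_{\iota=(b,l)}\mathbf 1\{|z_\iota|\ge1/2\},$$
and put $Y_b=0$ otherwise. These variables are independent, with $\mathbb EY_b\le4|x_b|$ and $\mathbb EY_b^2\le4$. Hence $\mathbb E(\sum_b|v_b|Y_b)^2\le20\|v\|^2$ for every $v$.

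On $\Omega$, every contributing index has $u_\iota^{-1/2}\le2T/|x_b|$. So $|X_b|\le CY_b$ and $|X_b-X_b^0|\le C\eta Y_b$ on $\Omega$. The bound $|X_b^0|\le CY_b$ holds always. Using Cauchy–Schwarz on $\Omega^c$, we find that $W=X\mathbf 1_\Omega$ satisfies
$$\|\mathbb EW-x\|\le C\eta,\qquad\mathbb E\langle W,v\rangle^2\le C\|v\|^2,\qquad\mathbb E\|W\|^2\le Ck .$$

Let $\bar W$ average $r$ independent repetitions for $x$, and let $\bar W'$ average $r$ further repetitions for $x'$. For every orthogonal $g$, the variable $\langle\bar W,g\bar W'\rangle$ has mean within $C\eta$ of $\langle x,gx'\rangle$, and variance at most $C(1/r+k/r^2)$. With $r=\lceil C\sqrt k/\eta^2\rceil$, its error is at most $C\eta$ with probability $0.9$. The median of $O(L)$ independent estimates is then accurate for all pairs and all $g$.

Choose $\delta'=\delta\eta^2/(CNrL)$. Then $X=W$ in all repetitions with probability at least $1-\delta$, and each repetition costs $\mathrm{poly}(L/\eta)$ measurements. Conclude as in Theorem 1(a). □

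**Proof of Theorem 3(a).** Use the equal pair with $\eta=\epsilon\sigma^2/64$, and measure all $n$ coordinates of every bucket. This gives $v=\hat Z_1(x)=\hat Z_2(x)$ exactly, within the stated budget. Formula (1) also defines $K_\sigma$ on the space containing $v$. By (3),
$$|K_\sigma(v,v')-K_\sigma(x,x')|\le\epsilon/2 .$$

Now pool Fourier features over the group, as in [5]. For standard Gaussian $\omega$ and a uniform phase $\beta$, let
$$\phi(v)=\frac{\sqrt2\sum_g\cos(\langle\omega,gv\rangle/\sigma+\beta)}{\big(|G|\sum_ge^{-\|v-gv\|^2/2\sigma^2}\big)^{1/2}} .$$
Then $\mathbb E\,\phi(v)\phi(v')=K_\sigma(v,v')$ and $\phi^2\le2|G|$. By Hoeffding's inequality, $O(|G|^2L/\epsilon^2)$ independent copies approximate all kernel values within $\epsilon/4$. A Johnson–Lindenstrauss map reduces the dimension to $O(L/\epsilon^2)$, at the cost of another $\epsilon/4$. □

**Proof of Theorem 4(a).** For cyclic shifts, $K_F(x,x')=\sum_b\|x_b\|\|x_b'\|$ and $n\le2$. Measure the buckets in full. The proof of (3) is unchanged when each inner product of two blocks is replaced by the product of their norms. Hence
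$$\Big|\sum_\iota\|\hat Z_1(x)_\iota\|\,\|\hat Z_2(x')_\iota\|-K_F(x,x')\Big|\le7\eta .$$
Take $\eta=\epsilon/14$. The unequal pair gives the estimator. The equal pair gives the features $(\|\hat Z_1(x)_\iota\|)_\iota$, which we shorten by a Johnson–Lindenstrauss map. □

For Theorem 5(a), individual correlations are too noisy to estimate. We show that correlations between averages of transformed samples are accurate for all choices of the transformations at once. We then show that such averages can replace every filter.

**Proof of Theorem 5(a).** Use the unequal pair with $\eta=\epsilon^2/16$. All exposures share the first stage, and each has its own second-stage matrices. The assumptions on $m$ and $N$ allow
$$r\ge CT^4L\eta^{-2}\big(1+\sqrt{n/N}\big).$$
Let $\mathcal A$ be the set of real arrays $a=(a_{i,g})$ with $\sum_g|a_{i,g}|\le1/N$ for each $1\le i\le N$. It is a polytope with $(2|G|)^N$ vertices. Write
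$$x[a]=\sum_{i,g}a_{i,g}\,gx_i,$$
and define $\hat Z_1[a]$, $\tilde Z_1[a]$, $\xi_1[a]$, and so on, in the same way.

*Step 1: averaged correlations.* Condition on the data and on (3) for all $N+1$ signals. By (4) and independence, $\xi_1[a]$ and $\xi_2[a]$ are centered and $(\rho/\sqrt N)$-Lipschitz, with second moments at most $\rho^2n/N$.

Apply (F1) with $t=C\sqrt{NL}$, take a union bound over vertices and pairs of vertices, and extend to $\mathcal A$ by convexity. With probability at least $1-\delta$, for all $a,a'\in\mathcal A$ and $g\in G$,
$$\|\tilde Z_1[a]\|\le\Lambda:=2T+\rho\big(\sqrt{n/N}+C\sqrt L\big),\qquad|\langle\tilde Z_1[a],\xi_2[a']\rangle|\le C\rho\Lambda\sqrt L,$$
$$|\langle\xi_1[a],\hat Z_2[a']\rangle|\le C\rho T\sqrt L,\qquad|\langle\xi_1[a],g\hat Z_2(x_0)\rangle|\le C\rho T\sqrt L .$$
For the second bound we first condition on all the $\xi_1$. By the choice of $r$, each of the last three bounds is at most $\eta/2$. Since $\sum_{i,g}|a_{i,g}|\le1$, the estimate (3) and the decomposition (5) give
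$$\big|\langle\tilde Z_1[a],\tilde Z_2[a']\rangle-\langle x[a],x[a']\rangle\big|\le\epsilon^2/2\qquad\text{for all }a,a'\in\mathcal A. \tag{6}$$
Let $\mathbb E_0$ average over $\xi_2(x_0)$, which has not been used so far. By (F1), $\mathbb E_0\max_g|\langle\tilde Z_1[a],g\xi_2(x_0)\rangle|\le C\rho\Lambda\sqrt L$. So on the same event,
$$\mathbb E_0\max_g\big|\langle\tilde Z_1[a],g\tilde Z_2(x_0)\rangle-\langle x[a],gx_0\rangle\big|\le\epsilon^2/2\qquad\text{for all }a\in\mathcal A. \tag{7}$$

*Step 2: replacing filters.* Given $\|w\|\le1$, let $w'$ be its projection onto the convex set $\{x[a]/\epsilon:a\in\mathcal A\}$. This set contains $0$, so $\|w'\|\le1$. The optimality condition for the projection gives
$$\frac1N\sum_i\max_g|\langle w-w',gx_i\rangle|=\max_{a\in\mathcal A}\langle w-w',x[a]\rangle=\epsilon\langle w-w',w'\rangle\le\epsilon . \tag{8}$$

*Step 3: the learner.* Call $a$ *admissible* if $\langle\tilde Z_1[a],\tilde Z_2[a]\rangle<2\epsilon^2$. For admissible $a_j$ and $\sum_j|c_j|\le1$, define a computable network and its uncompressed counterpart:
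$$\tilde h(x)=\sum_jc_j\max_g\langle\tilde Z_1[a_j]/\epsilon,\ g\tilde Z_2(x)\rangle,\qquad h(x)=\sum_jc_j\max_g\langle x[a_j]/\epsilon,\ gx\rangle .$$
The learner picks $\tilde h$ whose empirical loss is within $\epsilon$ of the infimum, and it outputs $\tilde h(x_0)$. Rational parameters suffice, so this choice is measurable.

Suppose (6) holds. Then the arrays from Step 2 are admissible, and every admissible $a$ has $\|x[a]/\epsilon\|\le2$. In particular, $h\in2\mathcal H$. Choosing $a'$ in (6) to select the worst group element and sign for each sample gives
$$\frac1N\sum_i|\tilde h(x_i)-h(x_i)|\le\epsilon$$
for every such pair of networks. Together with (8), this shows that the empirical loss of the selected $h$ exceeds that of any member of $\mathcal H$ by at most $4\epsilon$.

The event (6) and the network $h$ do not depend on $(x_0,y_0)$. On the event of Step 1, (7) gives $\mathbb E_0|\tilde h(x_0)-h(x_0)|\le\epsilon$. Since $\ell\in[0,1]$, the expected excess loss is at most $C\epsilon+2\,\mathbb EU$. Here $U$ is the largest gap between empirical and true loss over $2\mathcal H$.

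*Step 4: generalization.* We use the perceptron covering argument of [19]. Given $\|w\|\le1$, start from $w''=0$. While some $gx_i$ has $|\langle w-w'',gx_i\rangle|>\epsilon$, add $\pm\epsilon gx_i$ to $w''$ with the matching sign. Each step lowers $\|w-w''\|^2$ by at least $\epsilon^2$.

Single max filters therefore have an $\epsilon$-cover on the sample of size at most $(2N|G|+1)^{1/\epsilon^2}$. Taking an absolutely convex hull does not increase the absolute Rademacher average. Symmetrization, contraction and the finite-class bound give
$$\mathbb EU\le C\big(\epsilon+\sqrt{L/(\epsilon^2N)}\big)\le C\epsilon . \qquad\square$$

### A.3. Lower bounds

Let $H$ be a subgroup of $G$, and let $V$ be an $H$-invariant subspace of dimension $D\ge C\log(2|G|)$. Let $w,w'$ be independent centered Gaussian vectors in $V$ with covariance $I_V/(2D)$. By Gaussian tail bounds, with probability at least $0.999$,
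$$\|w\|^2,\|w'\|^2\in[0.49,0.51],\qquad\max_{g\in G}|\langle w,gw'\rangle|\le0.01 . \tag{9}$$
On this event, $K(w,w')\le0.01$ for every selective kernel.

From now on $g$ is uniform on $H$. For an orthogonal projector $\Pi$ in $V$, put
$$\tau(\Pi)=\|\mathbb E_g\,g^\top\Pi g\|_{\rm op}.$$
The averaged matrix is symmetric and commutes with $H$, so its eigenspaces are invariant. If $V$ is irreducible, the matrix is therefore scalar, and $\tau(\Pi)=\operatorname{rank}\Pi/D$.

**Lemma 3.**

*(a) If $\Pi'$ is an orthogonal projector of rank $s$, the laws of $(\Pi'w,\Pi gw)$ and $(\Pi'w,\Pi w')$ are within $2\sqrt{s\,\tau(\Pi)}$ in total variation.*

*(b) If $F(w)$ depends only on $\Pi w$ and $\|F\|\le1$, then*
$$\mathbb E\langle F(w),F(gw)\rangle-\mathbb E\langle F(w),F(w')\rangle\le\tau(\Pi).$$

Part (b) is a group analogue of the maximal correlation inequality in [20].

*Proof.* (a) Fix $g$. The canonical correlations $t_i$ between $\Pi'w$ and $\Pi gw$ satisfy $\sum t_i^2=\operatorname{tr}(\Pi'g^\top\Pi g)$. If this sum is at most $1/4$, the relative entropy between the two laws is
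$$-\tfrac12\sum\log(1-t_i^2)\le\sum t_i^2 .$$
By Pinsker's inequality, the distance is then at most $2(\sum t_i^2)^{1/2}$. If the sum exceeds $1/4$, this bound is trivial. Average over $g$ and apply Jensen's inequality.

(b) Let $U_j$ be the tensors of $F-\mathbb EF$, and let $\bar U_j=\mathbb E_g\,g^{\otimes j}U_j$. The left side equals $\sum_j\langle U_j,\bar U_j\rangle=\sum_j\|\bar U_j\|^2$.

Write $\Pi\otimes I$ for $\Pi$ acting on the first slot. Since $\bar U_j$ is invariant,
$$\|(\Pi\otimes I)\bar U_j\|^2=\langle\bar U_j,(\mathbb E_g\,g^\top\Pi g\otimes I)\bar U_j\rangle\le\tau\|\bar U_j\|^2 .$$
Since $(\Pi\otimes I)U_j=U_j$, we obtain
$$\|\bar U_j\|^2=\langle U_j,(\Pi\otimes I)\bar U_j\rangle\le\sqrt\tau\,\|U_j\|\|\bar U_j\| .$$
Hence $\sum_j\|\bar U_j\|^2\le\tau\sum_j\|U_j\|^2\le\tau$. □

**Proof of Theorems 1(b) and 3(b).** For $x\in V$, the measurements $Px$ are a function of $\Pi x$, where $\Pi$ is a projector of rank at most $m$ determined by $P$.

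Consider an estimator as in Theorem 1(b). Its output exceeds $1/2$ with probability at least $0.899$ on $(w,gw)$, and with probability at most $0.101$ on $(w,w')$. By Lemma 3(a), $2\sqrt{m\,\mathbb E\tau(\Pi)}\ge1/2$, so
$$\mathbb E\,\tau(\Pi)\ge1/(16m). \tag{10}$$

Consider features as in Theorem 3(b), and put $F(x)=\Phi(Px)/\|\Phi(Px)\|$, with $0/0=0$. For each of the pairs $(w,gw)$ and $(w,w')$, the event (9) holds and all three kernel values are accurate, except with probability $0.031$. On these events,
$$\langle F(w),F(gw)\rangle\ge0.98,\qquad\langle F(w),F(w')\rangle\le0.021 .$$
The two expectations are thus at least $0.91$ and at most $0.06$. By Lemma 3(b),
$$\mathbb E\,\tau(\Pi)\ge0.8 . \tag{11}$$

Now take $H=G$ and let $V$ be irreducible of dimension $n$. Then $\tau(\Pi)\le m/n$, and both claims follow. □

**Proof of Theorem 5(b).** Take the same $H$ and $V$, and set $w_{+1}=w$ and $w_{-1}=w'$. Let the label $y$ be uniform, and let $x=gw_y$ with a fresh uniform $g$ for each sample. On the event (9), the network
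$$h(x)=\tfrac12\max_g\langle w_{+1},gx\rangle-\tfrac12\max_g\langle w_{-1},gx\rangle$$
has $y\,h(x)\ge0.24$.

Condition on the cameras, all labels, the training transformations, and $w_{-y_0}$. The training measurements are then a function of a projection of $w_{y_0}$ of rank at most $Nm$. By Lemma 3(a), replacing the test signal by an independent copy of $w$ changes the observations by at most $2\sqrt{Nm^2/n}\le0.1$ in total variation.

After this replacement the observations are independent of $y_0$, so the error probability is $1/2$. Before it, the error is therefore at least $0.4$ on average over $w,w'$. Some pair satisfying (9) then gives error at least $1/3$. □

**Proof of Corollary 1.** Take $H=G$ and $V=\mathbb R^d$. The matrix $\mathbb E_g\,g^\top\Pi g$ is diagonal in the Fourier basis $(e_\omega)$, with entries $\|\Pi e_\omega\|^2$. Concentration on the sphere, applied to real and imaginary parts, gives
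$$\mathbb P\{\|\Pi e_\omega\|^2>C(m+t)/d\}\le2e^{-t}.$$
So $\mathbb E\,\tau(\Pi)\le C(m+\log d)/d$. Apply (10) and (11). □

**Proof of Corollary 2.** Choose a power of two $p$ with $p^2\le k<4p^2$. Let $H$ consist of the affine maps that preserve the subgrid $(q/p)\mathbb Z_q^2\cong\mathbb Z_p^2$. On this subgrid, $H$ acts as the full affine group.

Let $V$ consist of the real images supported on the subgrid whose Fourier transform over $\mathbb Z_p^2$ is supported on frequencies with an odd coordinate. These frequencies form a single orbit. So $V$ is irreducible under $H$, of dimension $3p^2/4\ge3k/16$, and its elements are $k$-sparse. Since $|G|\le d^3$, (10) and (11) apply with $\tau(\Pi)\le16m/(3k)$. □

The last proof uses additivity. An accurate feature map for $K_F$ is nearly additive over disjoint frequency bands. An even function of few measurements cannot be additive over many bands.

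**Proof of Theorem 4(b).** Let $J=\lfloor c_0/\sqrt\epsilon\rfloor$ for a small constant $c_0$, so that $2^J\le\sqrt d$. Choose $2^J$ disjoint collections of two-dimensional Fourier blocks, all of the same total dimension, which is at least $\sqrt d/4$. Place them at the leaves of a complete binary tree.

For a node $s$, let $V_s$ be the sum of the blocks below it, with projector $\Pi_s$. Denote the root by $o$. Let $w$ be standard Gaussian in $V_o$, and put
$$X_s=\Pi_sw\big/\sqrt{2\dim V_s}.$$
If $s$ has children $s',s''$, then $X_s=(X_{s'}+X_{s''})/\sqrt2$. The exact feature map $\varphi(x)=(\|x_b\|)_b$ of $K_F$ is even, and it satisfies
$$\varphi(X_s)=\big(\varphi(X_{s'})+\varphi(X_{s''})\big)/\sqrt2. \tag{12}$$

Let $F(x)=\Phi(Px)$ when this vector has squared norm at most $2$, and let $F(x)=0$ otherwise. Chi-square tail bounds give $\mathbb E[\|X_s\|^2;\ \|X_s\|>1]\le\epsilon$. Hence, for any two vectors $v,v'$ among the $\pm X_s$ and their independent copies,
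$$\mathbb E\,|\langle F(v),F(v')\rangle-K_F(v,v')|\le C\epsilon . \tag{13}$$

Let $F_s$ be $\frac12(F(X_s)+F(-X_s))$ minus its mean given $(P,\Phi)$. Expanding the square, and using (12) and (13), gives
$$\mathbb E\,\|F_s-(F_{s'}+F_{s''})/\sqrt2\|^2\le C\epsilon,$$
since centering can only lower this second moment. Given $(P,\Phi)$, these errors at nodes of equal depth are independent and centered. Their sum at depth $j$, weighted by $2^{-j/2}$, thus has $L^2$ norm at most $C\sqrt\epsilon$. Summing over depths,
$$\big(\mathbb E\|F_o-W\|^2\big)^{1/2}\le CJ\sqrt\epsilon,\qquad W=2^{-J/2}\sum_{s\text{ leaf}}F_s .$$

The norm of a two-dimensional Gaussian block has squared mean equal to $\pi/4$ times its second moment. So (13), applied with an independent copy of $X_o$, gives
$$\mathbb E\|F_o\|^2\ge\tfrac12(1-\pi/4)-C\epsilon\ge0.1 .$$
For small $c_0$, it follows that $\mathbb E\langle F_o,W\rangle\ge0.05$.

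Now fix $(P,\Phi)$. The function $F_o$ is even and depends only on $\Pi w$, for a projector $\Pi$ of rank at most $m$. Its tensors $U_j$ therefore have $j\ge2$ and are fixed by $\Pi$ in every slot. Using the second slot,
$$\|\Pi_s^{\otimes j}U_j\|^2\le\|\Pi_s\Pi\|_{\rm op}^2\,\|(\Pi_s\otimes I)U_j\|^2\le\operatorname{tr}(\Pi_s\Pi)\,\|(\Pi_s\otimes I)U_j\|^2 .$$
Each $F_s$ depends only on $\Pi_sw$ and has $L^2$ norm at most $\sqrt2$. By (F2) and two applications of Cauchy–Schwarz,
$$\sum_{s\text{ leaf}}\mathbb E_w\langle F_o,F_s\rangle\le\sqrt2\,\Big(\sum_s\operatorname{tr}(\Pi_s\Pi)\Big)^{1/2}\Big(\sum_{s,j}\|(\Pi_s\otimes I)U_j\|^2\Big)^{1/2}\le2\sqrt m .$$
Therefore $0.05\le2\sqrt{m/2^J}$, and $m\ge2^J/1600\ge e^{c/\sqrt\epsilon}$. □
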